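\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\nm}[1]{\big\|#1\big\|}
\newcommand{\ip}[2]{\big\langle #1,#2\big\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{Block Proximal Extrapolated Gradient Methods: Convergence from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block proximal gradient methods with extrapolation are common tools for nonconvex problems in imaging and learning.
Chun and Fessler proposed one such method, the \emph{Block Proximal Extrapolated Gradient method using a Majorizer} (BPEG-M), and showed that its limit points are critical and that its cost values converge to the cost at any limit point.
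Existing proofs for nonconvex regularizers estimate a cross term between momentum and step, pass to the limit twice, and end with subdifferential calculus.
This paper gives a shorter, self-contained proof based on one comparison of function values around the extrapolated point.
No cross term arises, one limit yields both conclusions, and criticality is read from its definition.
The proof also allows more extrapolation and does not require a jointly continuous gradient.
Like the original proof, it uses boundedness of the majorization matrices.
That condition is missing from the original list of assumptions, and a one-dimensional example shows that both conclusions can fail without it.
\end{abstract}

\section{Introduction} \label{sec:intro}

\IEEEPARstart{U}{pdating} one block of variables at a time is a standard way to learn dictionaries, filters, and matrix factorizations.
These problems often combine a smooth coupling term with nonconvex or discontinuous regularizers, e.g., the $\ell^0$ quasi-norm or an orthogonality constraint.
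Block proximal gradient methods handle such terms \cite{PALM}, and Xu and Yin showed that their guarantees survive extrapolation \cite{XuYin}.
For convolutional analysis operator learning (CAOL), Chun and Fessler replaced the Lipschitz constants in \cite{XuYin} by majorization matrices, obtaining the \emph{Block Proximal Extrapolated Gradient method using a Majorizer} (BPEG-M) \cite{CAOL}.
Their main theorem \cite[Sec.~IV-B]{CAOL} says that each limit point $\bar x$ of BPEG-M is critical, and that the cost tends to its value at $\bar x$ along any subsequence converging to $\bar x$.

The proof in \cite{CAOL} follows \cite{XuYin}, and other analyses of extrapolation with nonconvex regularizers rest on the same type of cross-term estimate \cite{PGels,IBPG,TITAN}.
The most economical version known to us is that of Hien, Phan, and Gillis \cite{TITAN}.
When the proximal subproblem is \emph{convex}, there is a more direct estimate: Wen, Chen, and Pong bound the smooth term from both sides at the extrapolated point, and get a decrease from strong convexity \cite{WCP}; see also \cite{CoCaIn,BMME}.
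That source of decrease, however, is not available for the regularizers of \cite{CAOL}.

This paper shows that \textit{1)} the two-sided bound suffices without any convexity, if one measures both the old and the new iterate from the extrapolated point, and \textit{2)} one limit of the resulting inequality gives both conclusions of the theorem.
It also shows that \textit{3)} an upper bound on the majorization matrices, which \cite{CAOL} uses in its proof but does not list as an assumption, cannot be omitted.

Section~\ref{sec:back} reviews the existing proofs and identifies the ideas that we borrow.
Section~\ref{sec:main} describes BPEG-M and states the results.
Section~\ref{sec:disc} compares the proofs and records some by-products.
The Appendix fixes notation.
All proofs are in the supplement that follows the references; Sections~\ref{sec:prf:lem}--\ref{sec:prf:thm} there form the whole proof of the theorem.

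\section{Backgrounds: Existing Proofs for \emph{Nonconvex} Regularizers} \label{sec:back}

Consider one block update with smooth term $h$, majorization matrix $M$, and scale factor $\lambda>1$.
Let $u$ be the old iterate, $y$ the extrapolated point, and $v$ the new iterate.
The algorithm linearizes $h$ at $y$, whereas the proofs in \cite{CAOL,XuYin,PGels} expand $h$ at $u$.
The mismatch produces the cross term
\begin{equation} \label{eq:cross}
\ip{\nabla h(y)-\nabla h(u)+\lambda M(u-y)}{v-u}. \tag{B1}
\end{equation}
The argument in \cite[Secs.~S.II--S.V]{CAOL} then has five stages:
\textit{a)} bound \eqref{eq:cross} through a chain of Cauchy--Schwarz, Lipschitz, and weighted Young inequalities;
\textit{b)} deduce that the steps vanish;
\textit{c)} extract a convergent subsequence of matrices and identify a limiting proximal problem;
\textit{d)} apply its optimality condition and assemble the blocks by subdifferential calculus; and
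\textit{e)} take a second limit for the cost values.

Our proof expands $h$ only at $y$, and it borrows three ideas.
The first is the use of upper and lower quadratic bounds at $y$ with a free comparison point \cite[Lem.~3.1]{WCP}.
The second is the comparison of a proximal gradient model with the cost plus a proximal term, familiar from work on forward-backward envelopes \cite{FBE}, \cite[Thm.~4.1]{BFBE}.
Lemma~\ref{l:comp} below is a block form of these two observations, and we do not claim it as a new inequality.
The third is the addition of a momentum term to the cost to obtain a decreasing sequence \cite{iPiano}.
Our contribution is the short route from Lemma~\ref{l:comp} to the theorem.

\section{BPEG-M: Convergence via One Comparison Inequality} \label{sec:main}

This section recalls BPEG-M, states its convergence theorem, and examines the upper bound on the majorization matrices.

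\subsection{BPEG-M -- Setup} \label{sec:setup}

The problem is to minimize
\begin{equation} \label{eq:F}
F(x):=f(x_1,\ldots,x_B)+\sum_{b=1}^B g_b(x_b)
\end{equation}
over blocks $x_b\in\bbR^{n_b}$, where $f$ is real-valued and each $g_b$ takes values in $(-\infty,+\infty]$.
No convexity is assumed.

\begin{definition}[$M$-Lipschitz continuity \cite{CAOL}] \label{d:M}
For a symmetric matrix $M\succ0$, a gradient $\nabla h$ is called $M$-Lipschitz continuous when
\[
\nm{\nabla h(u)-\nabla h(v)}_{M^{-1}}\le\nm{u-v}_M,\quad\forall u,v.
\]
\end{definition}

Fix numbers $\lambda_b>1$ and a starting point $x^{(0)}=x^{(-1)}$.
Iteration $i\ge1$ visits the blocks $b=1,\ldots,B$ in order.
At block $b$, it uses a majorization matrix $M_b^{(i)}\succ0$, an extrapolation matrix $E_b^{(i)}$, and
\begin{align}
f_b^{(i)}(u)&:=f\big(x_1^{(i)},\ldots,x_{b-1}^{(i)},u,x_{b+1}^{(i-1)},\ldots,x_B^{(i-1)}\big), \nonumber\\
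\acute x_b^{(i)}&:=x_b^{(i-1)}+E_b^{(i)}\big(x_b^{(i-1)}-x_b^{(i-2)}\big), \label{eq:extra}\\
q_b^{(i)}(u)&:=\tfrac12\nm{u-\acute x_b^{(i)}}_{M_b^{(i)}}^2. \nonumber
\end{align}
The new value of the block is any minimizer
\begin{align}
x_b^{(i)}\in\argmin_u\;&\ip{\nabla f_b^{(i)}(\acute x_b^{(i)})}{u-\acute x_b^{(i)}} \nonumber\\
&+\lambda_b\,q_b^{(i)}(u)+g_b(u). \label{eq:update}
\end{align}
This is \cite[Alg.~1]{CAOL}, with $i$ written for $i+1$.
Throughout, $\{x^{(i)}\}$ is a sequence satisfying \eqref{eq:extra}--\eqref{eq:update}, and $F_b^{(i)}:=f_b^{(i)}+g_b$.

\subsection{BPEG-M -- Convergence Analysis} \label{sec:analysis}

We work with three assumptions.

\begin{itemize}
\item[] \emph{Assumption 1)} The cost $F$ is bounded below, $f$ is (Fr\'echet) differentiable, and every $g_b$ is proper and lower semicontinuous.
\item[] \emph{Assumption 2)} There is $m>0$ such that, for all $b$ and $i\ge1$, $M_b^{(i)}\succeq mI$ and $\nabla f_b^{(i)}$ is $M_b^{(i)}$-Lipschitz continuous.
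\item[] \emph{Assumption 3)} There is $\delta\in[0,1)$ such that, for all $b$ and $i\ge1$,
\begin{equation} \label{eq:E}
\big(E_b^{(i+1)}\big)^{\!T} M_b^{(i+1)}E_b^{(i+1)}\preceq\frac{\delta^2\kappa_b}{4}M_b^{(i)},
\end{equation}
where $\kappa_b:=(\lambda_b-1)/(\lambda_b+1)\in(0,1)$.
\end{itemize}

Each follows from the assumption with the same number in \cite{CAOL}.
In particular, \cite{CAOL} requires \eqref{eq:E} with the smaller number $\kappa_b^2$ in place of $\kappa_b$.

The next lemma is the only property of the update \eqref{eq:update} that we need.

\begin{lemma}[Comparison inequality] \label{l:comp}
Under Assumption 2, for all $b$, $i\ge1$, and $u\in\bbR^{n_b}$,
\begin{multline} \label{eq:comp}
F_b^{(i)}(x_b^{(i)})+(\lambda_b-1)\,q_b^{(i)}(x_b^{(i)})\\
\le F_b^{(i)}(u)+(\lambda_b+1)\,q_b^{(i)}(u).
\end{multline}
\end{lemma}
\noindent\emph{Proof.} Given in Section~\ref{sec:prf:lem}.
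\medskip

When $u$ is the old iterate, the quadratic on the left of \eqref{eq:comp} is a gain, and the one on the right is a loss caused by extrapolation.
Assumption 3 keeps the next loss below the average of the current gain and loss, by a factor $\delta^2$.
This forces both to vanish:

\begin{proposition}[Distances to the extrapolated point] \label{p:dist}
Under Assumptions 1--3,
\begin{equation} \label{eq:dist}
\sum_{i=1}^\infty\Big(\nm{x^{(i)}-\acute x^{(i)}}_2^2+\nm{x^{(i-1)}-\acute x^{(i)}}_2^2\Big)<\infty.
\end{equation}
\end{proposition}
\noindent\emph{Proof.} Given in Section~\ref{sec:prf:prop}.
\medskip

Holding $u$ fixed in \eqref{eq:comp} and taking a limit now gives the main result.

\begin{theorem}[Limit points are critical] \label{t:main}
Let Assumptions 1--3 hold, and let the matrices $\{M_b^{(i)}\}$ be bounded.
If a subsequence $\{x^{(i_j)}\}$ converges to $\bar x$, then
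\[
0\in\widehat\partial F(\bar x)\subseteq\partial F(\bar x)
\quad\text{and}\quad
\lim_{j\to\infty}F(x^{(i_j)})=F(\bar x).
\]
It is enough that the matrices be bounded along that subsequence.
\end{theorem}
\noindent\emph{Proof.} Given in Section~\ref{sec:prf:thm}.
\medskip

Here $\widehat\partial$ and $\partial$ are the regular and limiting subdifferentials (see the Appendix), and criticality in \cite{CAOL} means $0\in\partial F(\bar x)$.
The stronger inclusion $0\in\widehat\partial F(\bar x)$ is implicit in the proofs of \cite{CAOL,XuYin}; Pauwels states it for the proximal gradient method \cite{Pauwels}.

\subsection{The Upper Bound on the Majorization Matrices} \label{sec:upper}

The proof in \cite[Sec.~S.V]{CAOL} uses boundedness of $\{M_b^{(i)}\}$ and attributes it to Assumption 2 of that paper, whose printed form contains only the lower bound.
Both bounds appear in \cite[Assumption~2]{XuYin}.
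The omission does not affect the CAOL and tomography algorithms in \cite[Secs.~V--VI]{CAOL}, where the matrices do not depend on $i$.
However, no proof can simply dispense with the upper bound:

\begin{proposition}[Failure with unbounded majorizers] \label{p:counter}
There is an instance with $B=n_1=1$ that satisfies Assumptions 1--3 as printed in \cite{CAOL}, in which $x^{(i)}\to\bar x$, $0\notin\partial F(\bar x)$, and $F(x^{(i)})\to F(\bar x)+1$.
\end{proposition}
\noindent\emph{Proof.} Given in Section~\ref{sec:prf:counter}.
\medskip

Theorem~\ref{t:main} thus gives both conclusions of \cite{CAOL} with no hypothesis beyond those that its proof invokes.

\section{Discussion} \label{sec:disc}

\subsection{Comparison with Existing Proofs}

In terms of the stages in Section~\ref{sec:back}, the chain in stage \textit{a)} is replaced by the sandwich \eqref{eq:sandwich} and the inequality $\|v+w\|^2\le2\|v\|^2+2\|w\|^2$.
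Stage \textit{b)} remains, as the sum of two inequalities.
Stages \textit{c)}--\textit{e)} merge into the single limit \eqref{eq:limit}.
Table~\ref{tab:comp} compares the ingredients with those of \cite{CAOL,XuYin} and of \cite[Thm.~3, Prop.~5, Thm.~6]{TITAN}.
The framework of \cite{TITAN} covers more general surrogates than we do; it assumes bounded iterates, and its conditions must be checked separately for each method.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.15}
\caption{Ingredients of proofs that allow nonconvex regularizers}
\label{tab:comp}
\begin{tabular}{l|ccc}
\hline\hline
& \cite{CAOL,XuYin} & \cite{TITAN} & Here\\
\hline
Momentum--step cross term & yes & yes & no\\
Young's inequality with a tuned weight & yes & yes & no\\
Subsequence of convergent metrics & yes & no & no\\
Limits taken in the update inequality & 2 & 2 & 1\\
Subdifferential calculus & yes & yes & no\\
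\hline\hline
\end{tabular}
\end{table}

Even with convex subproblems, the closest analyses treat criticality and cost values by separate limits \cite[Lem.~3.4, Prop.~3.5]{WCP}, \cite[Thm.~4.1]{BMME}.
Another common route bounds a subgradient by the step length \cite{PALM}; see \cite{Yang26} for a recent example.
That bound calls for Lipschitz continuity of $\nabla f$ across blocks, which neither \cite{CAOL} nor this paper assumes.

\subsection{By-Products of the Proof}

\begin{remark}[Larger extrapolation]
For constant $M_b^{(i)}$ and $E_b^{(i)}=eI$ with $e\ge0$, the conditions in \cite{CAOL,XuYin} permit $e<\kappa_b/2$, while \eqref{eq:E} permits $e<\sqrt{\kappa_b}/2$.
At $\lambda_b=2$, the threshold rises from $1/6$ to about $0.289$.
At $\lambda_b=1+\epsilon$, the setting favored in \cite{CAOL}, it rises from about $\epsilon/4$ to about $\sqrt{\epsilon/8}$.
\end{remark}

\begin{remark}[Restarting]
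A restart repeats a block update with $E_b^{(i)}=0$, which satisfies \eqref{eq:E}.
Theorem~\ref{t:main} therefore also covers the restarting variant in \cite[Sec.~IV-C]{CAOL}.
\end{remark}

\section{Conclusion}

The convergence theorem for BPEG-M follows from one inequality between function values.
Comparing with the old iterate shows that the steps vanish.
Comparing with a fixed point shows, in one limit, that limit points are critical and that the cost values converge.
As in \cite{CAOL}, the result concerns limit points and does not assert convergence of the whole sequence.
We have not tested whether the larger extrapolation range speeds up CAOL in practice.

\section*{Appendix}
\subsection*{A. Notation}

We write $\|u\|_M^2=u^TMu$, and $A\preceq A'$ means that $A'-A$ is positive semidefinite.
The set $\dom F$ consists of the points where $F$ is finite, and a function into $(-\infty,+\infty]$ is proper when this set is nonempty.
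For $x\in\dom F$, the regular subdifferential $\widehat\partial F(x)$ is the set of vectors $p$ with
\[
F(z)\ge F(x)+\langle p,z-x\rangle+o(\|z-x\|_2)\quad\text{as }z\to x.
\]
The limiting subdifferential $\partial F(x)$ is the set of limits of vectors $p_k\in\widehat\partial F(w_k)$, where $w_k\to x$ and $F(w_k)\to F(x)$ \cite[Def.~8.3]{RW}.
Constant sequences show that $\widehat\partial F(x)\subseteq\partial F(x)$.
Statement numbers in citations refer to arXiv versions where one is listed.

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\Roman{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\twocolumn[{\begin{center}
\LARGE Block Proximal Extrapolated Gradient Methods:\\
Convergence from a Single Inequality\\
(Supplementary Material)
\end{center}\vspace{1em}}]

The proofs below use only elementary calculus and the definitions in the main text.

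\section{Proof of Lemma~\ref{l:comp}} \label{sec:prf:lem}

Abbreviate $f_b^{(i)},\acute x_b^{(i)},M_b^{(i)},q_b^{(i)},\lambda_b$ to $h,y,M,q,\lambda$, and let $\ell(u):=h(y)+\langle\nabla h(y),u-y\rangle$.
With $d:=u-y$, Assumption 2 and $|\langle p,d\rangle|\le\|p\|_{M^{-1}}\|d\|_M$ give the usual Taylor bound
\begin{align*}
|h(u)-\ell(u)|&=\left|\int_0^1\ip{\nabla h(y+td)-\nabla h(y)}{d}\,\mathrm{d}t\right|\\
&\le\int_0^1t\,\|d\|_M^2\,\mathrm{d}t=q(u).
\end{align*}
Hence
\begin{equation} \label{eq:sandwich}
F_b^{(i)}+(\lambda-1)q\;\le\;\ell+\lambda q+g_b\;\le\;F_b^{(i)}+(\lambda+1)q.
\end{equation}
By \eqref{eq:update}, $x_b^{(i)}$ minimizes the middle function.
So the left function at $x_b^{(i)}$ is at most the right function at any $u$, which is \eqref{eq:comp}. \hfill$\square$

\section{Proof of Proposition~\ref{p:dist}} \label{sec:prf:prop}

Define the gain and the loss of iteration $i$ by
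\begin{align*}
r_i&:=\sum_b(\lambda_b-1)\,q_b^{(i)}(x_b^{(i)}),\\
s_i&:=\sum_b(\lambda_b+1)\,q_b^{(i)}(x_b^{(i-1)}).
\end{align*}
Since each $g_b$ is proper, \eqref{eq:comp} shows that $F(x^{(i)})$ is finite for $i\ge1$.
For $i\ge2$, put $u=x_b^{(i-1)}$ in \eqref{eq:comp} and sum over $b$.
The changes in the block costs add up to the change in $F$, so
\begin{equation} \label{eq:one}
F(x^{(i)})+r_i\le F(x^{(i-1)})+s_i.
\end{equation}
Next,
\begin{align}
2s_{i+1}&\le\delta^2\sum_b\frac{\lambda_b-1}{4}\nm{x_b^{(i)}-x_b^{(i-1)}}_{M_b^{(i)}}^2 \nonumber\\
&\le\delta^2(r_i+s_i), \label{eq:two}
\end{align}
where the first inequality is \eqref{eq:E} applied to the vector $x_b^{(i)}-x_b^{(i-1)}$, in view of \eqref{eq:extra}, and the second uses $\frac14\|v-u\|_{M_b^{(i)}}^2\le q_b^{(i)}(v)+q_b^{(i)}(u)$.

Adding \eqref{eq:one} and \eqref{eq:two} shows that $V_i:=F(x^{(i)})+2s_{i+1}$ satisfies
\[
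V_i\le V_{i-1}-(1-\delta^2)(r_i+s_i).
\]
As $V_i\ge\inf F>-\infty$, the series $\sum_i(r_i+s_i)$ converges.
This gives \eqref{eq:dist}, because $\lambda_b>1$ and $M_b^{(i)}\succeq mI$. \hfill$\square$

\section{Proof of Theorem~\ref{t:main}} \label{sec:prf:thm}

Let $i$ run through the subsequence $\{i_j\}$.
By \eqref{eq:dist}, the points $x^{(i)}$, $\acute x^{(i)}$, and $x^{(i-1)}$ all tend to $\bar x$.
Choose $C$ with $(\lambda_b+1)M_b^{(i)}\preceq2CI$ for these $i$ and all $b$, and fix any $z=(z_1,\ldots,z_B)$.
Taking $u=z_b$ in \eqref{eq:comp} and dropping the quadratic on its left gives
\[
g_b(x_b^{(i)})\le g_b(z_b)+f_b^{(i)}(z_b)-f_b^{(i)}(x_b^{(i)})+C\nm{z_b-\acute x_b^{(i)}}_2^2.
\]
Sum over $b$, add $f(x^{(i)})$, and let $j\to\infty$.
Since $f$ is continuous and $F$ is lower semicontinuous,
\begin{align}
F(\bar x)\le\liminf_{j\to\infty}F(x^{(i_j)})&\le\limsup_{j\to\infty}F(x^{(i_j)}) \nonumber\\
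&\le F(z)+\rho(z), \label{eq:limit}
\end{align}
where
\[
\rho(z):=f(\bar x)-f(z)+\sum_b\big(\bar f_b(z_b)-f(\bar x)\big)+C\|z-\bar x\|_2^2
\]
and $\bar f_b(u):=f(\bar x_1,\ldots,\bar x_{b-1},u,\bar x_{b+1},\ldots,\bar x_B)$.
The function $\rho$ is differentiable, with $\rho(\bar x)=0$ and $\nabla\rho(\bar x)=0$, because $\nabla\bar f_b(\bar x_b)$ is the $b$th block of $\nabla f(\bar x)$.

Any $z\in\dom F$ in \eqref{eq:limit} shows that $F(\bar x)$ is finite.
The choice $z=\bar x$ shows that $F(x^{(i_j)})\to F(\bar x)$.
The outer terms give $F(z)\ge F(\bar x)+o(\|z-\bar x\|_2)$, which is the definition of $0\in\widehat\partial F(\bar x)$. \hfill$\square$

\section{Proof of Proposition~\ref{p:counter}} \label{sec:prf:counter}

This example is not used in the proof of Theorem~\ref{t:main}.
On $\bbR$, let
\[
f(x)=8x,\qquad
g(x)=\begin{cases}+\infty,&x<-1,\\ 0,&-1\le x\le0,\\ 1,&x>0,\end{cases}
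\]
and take $\lambda=2$, $x^{(0)}=1$, and, for $i\ge1$, $E^{(i)}=0$ and $M^{(i)}=4i(i+1)\ge8$.
Then $g$ is proper and lower semicontinuous, and $F$ has the global minimizer, hence critical point, $-1$.
The constant gradient of $f$ is $M$-Lipschitz continuous for every $M>0$.
All the printed assumptions of \cite{CAOL} therefore hold.

Suppose that $x^{(i-1)}=1/i$.
Up to a constant, the function minimized in \eqref{eq:update} is
\[
4i(i+1)\Big(u-\frac1{i+1}\Big)^2+g(u).
\]
It equals $1$ at $u=1/(i+1)$, exceeds $1$ at every other $u>0$, and is at least $4i/(i+1)\ge2$ for $u\le0$.
By induction, $x^{(i)}=1/(i+1)\to\bar x:=0$, and $F(x^{(i)})\to1=F(0)+1$.

For every $w>-1$ and all small $t>0$, we have $F(w-t)\le F(w)-8t$.
Every regular subgradient at such a $w$ is thus at least $8$.
The same bound holds for their limits, so $0\notin\partial F(0)$. \hfill$\square$

\end{document}
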